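\documentclass[envcountsame]{llncs}
\usepackage{times,amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newtheorem{obs}[theorem]{Observation}

\begin{document}
\pagestyle{plain}
\title{Helly Numbers and Sample Size in Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By Helly's theorem, a point set in $\R^d$ that fits in no translate of a convex body $A$ has a subset of at most $d+1$ points that does not fit. For some bodies $d+1$ can be replaced by a smaller number $h$. We study the effect of this on testing whether a point set fits in a translate of $A$ or is $\eps$-far from doing so. The best known general bound is $O(d/\eps)$ samples. We show that $O(d^{1-1/h}/\eps)$ samples suffice, with one-sided error. More generally, $d$ can be replaced by $\prod_{h\ge1}(t_h+1)^{1/(h(h+1))}$, where $t_h$ is the least codimension in which parallel sections of $A$ have Helly number at most $h$. We give matching lower bounds for all values of $d$, $h$ and $t_h$, valid for adaptive testers with two-sided error. Finally, we prove a lower bound for every individual body. As an application, we characterize the bodies for which $O(d/\eps)$ can be improved by a power of $d$.
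\end{abstract}

\section{Introduction}

Let $A$ be a convex body in $\R^d$ and let $S$ be a list of $n$ points. We would like to decide whether one translate of $A$ covers $S$ while reading only a few of the points. Given a \emph{proximity parameter} $0<\eps\le1$, the task is to tell apart two situations:
\begin{itemize}
\item some translate of $A$ contains $S$;
\item every translate of $A$ misses at least $\eps n$ points of $S$.
\end{itemize}
Chakraborty, Pratap, Roy and Saraf \cite{CPRS} solved this problem for symmetric $A$ with $O(d/\eps^{d+1})$ samples. The best general bound known today is $O(d/\eps)$ \cite{ES,CFHPS}. For the Euclidean ball this is optimal, so a better bound has to use the shape of $A$. In this paper we give such a bound.

The \emph{Helly number} $h(A)$ is the least $h$ such that a finite family of translates of $A$ has a common point whenever any $h$ or fewer of its members do. If we count only common points in a linear subspace $E$, we obtain a number $h(A,E)$. Put
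\[
t_h=t_h(A)=\min\{\operatorname{codim}E : h(A,E)\le h\}.
\]
Thus $t_h$ coordinates of the translation have to be fixed in order to bring the Helly number down to $h$. We have $d=t_1\ge t_2\ge\cdots$, and $t_h=0$ exactly when $h\ge h(A)$. Our main result replaces the dimension by a weighted geometric mean of these numbers.

\begin{theorem}\label{thm:main}
Let $A\subset\R^d$ be a convex body, not necessarily symmetric. Let $0<\eps,\delta\le1$ and $L=\ln(2/\delta)$. There is an algorithm that samples
\[
m=\Big\lceil\frac{600}{\eps}\prod_{h\ge1}(t_h+L)^{\frac1{h(h+1)}}\Big\rceil
\]
points of $S$ uniformly and independently, and
\begin{itemize}
\item always accepts if a translate of $A$ contains $S$;
\item rejects with probability at least $1-\delta$ if every translate of $A$ misses at least $\eps n$ points of $S$.
\end{itemize}
\end{theorem}

The exponents with index at least $h$ add up to $1/h$. Hence $m$ is always $O((d+L)/\eps)$, and for constant $\delta$ and every $h$,
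\begin{equation}\label{eq:two}
m=O\big((t_h+1)^{1/h}\,d^{\,1-1/h}/\eps\big).
\qquad\text{In particular,}\quad m=O\big(d^{\,1-1/h(A)}/\eps\big).
\end{equation}
This is $O(\sqrt d/\eps)$ for the cube and $O(d^{2/3}/\eps)$ for a product of planar bodies. The sections can help when $h(A)$ does not. The body $\{(y,z)\in\R^t\times\R^{d-t}:\|y\|_2+\|z\|_\infty\le1\}$ has Helly number larger than $t$, but its sections with $y$ fixed are cubes, so $O(\sqrt{(t+1)d}/\eps)$ samples suffice.

The bound (\ref{eq:two}) is optimal in all its parameters.

\begin{theorem}\label{thm:sharp}
For all $d\ge1$, $h\ge2$ and $0\le t\le d$ there is a symmetric convex body $A\subset\R^d$ with $t_h(A)\le t$ for which, whenever $\eps\le1/16$, every tester makes $\Omega((t+1)^{1/h}d^{\,1-1/h}/\eps)$ queries.
\end{theorem}

The numbers $t_h$ also give a lower bound for each individual body.

\begin{theorem}\label{thm:every}
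Let $A\subset\R^d$ be any convex body, let $h\ge1$, and let $\eps\le1/(4d+4^{h+1})$. Every tester for $A$ makes at least $t_h^{\,h/(h+1)}/(40\cdot4^h\eps)$ queries.
\end{theorem}

Both lower bounds allow adaptive queries and two-sided error. Taking $h=1$ in Theorem~\ref{thm:every} shows that, for small $\eps$, no body is easier than the cube by more than a constant factor. Together, Theorems~\ref{thm:main} and~\ref{thm:every} show that $d^{1-\Omega(1)}/\eps$ queries suffice if and only if $t_h\le d^{1-\Omega(1)}$ for some constant $h$. They also show that $1-1/h(A)$ is the correct exponent for every body whose symmetry group is irreducible.

\medskip
\noindent\textbf{Connection to Clustering:}
When $A$ is the unit ball of a norm, our problem asks whether the data form one cluster of radius $1$ in that norm. Suppose that the coordinates come in blocks of size $s$, and that the distance between two points is the largest Euclidean distance in a block. We show that the query complexity is then $\Theta(d^{s/(s+1)}/\eps)$. This interpolates between the maximum norm and the Euclidean norm.

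\subsection{Other related work}

Alon, Dar, Parnas and Ron \cite{ADPR} introduced the testing of clusterability and obtained $\tilde O(d/\eps)$ samples for the ball. Epstein and Silwal \cite{ES} obtained $O(d/\eps)$ from a tester for LP-type problems. For arbitrary convex bodies, this bound can also be read off from the upper bound theorem of Kalai \cite{Kalai} and Eckhoff \cite{Eckhoff}. Blais, Ferreira Pinto and Harms \cite{BFH} proved a two-sided lower bound of $\Omega(d/\log d)$ for the ball. Chen, Ferreira Pinto, Harms, Patel and Servedio \cite{CFHPS} recently proved the tight bound $\Theta((d+\log(1/\delta))/\eps)$ for the closely related problem of testing halfspaces from samples. Their general upper bound involves the \emph{sum} of a compression size and a witness size, so it remains linear in $d$ when witnesses are small.

Small witnesses are known to give bounds of birthday type in terms of the \emph{length of the input}; see \cite{FLNRRS} for pairs and \cite{GR} for larger tuples. In (\ref{eq:two}) the dimension takes the place of that length. For axis-parallel boxes, Katchalski \cite{Kat} proved a fractional Helly theorem for pairs, which Corollary~\ref{cor:frac} parallels. Helly numbers of translates are a classical subject \cite{BMS}, and they also govern the centerpoint constant of the depth studied in \cite{MN}. We are not aware of earlier bounds for our problem in terms of $h(A)$ or $t_h$. Borrowed techniques are credited where they are used.

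\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the terminology and relates Helly numbers to normals. Theorem~\ref{thm:main} is proved in Section~\ref{sec:upper}, Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}, and Theorem~\ref{thm:every} in Section~\ref{sec:every}. Section~\ref{sec:app} combines the upper and lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

\noindent\textbf{Convex body:} \emph{A compact convex set $A$ with nonempty interior. It is symmetric if $A=-A$.}

\smallskip
\noindent\textbf{Normal:} \emph{A boundary point of $A$ is regular if it lies on only one supporting hyperplane. A normal of $A$ is a nonzero linear form that attains its maximum over $A$ at a regular point.}

\smallskip
\noindent\textbf{Circuit:} \emph{Linear forms $f_1,\dots,f_k$ are a circuit on a subspace $E$ if their restrictions to $E$ are linearly dependent, while those of every proper subfamily are independent. The dependency is then unique up to scaling. The circuit is positive if all the coefficients have the same sign.}

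\subsection{Property Testing}

The input is a list of $n$ points, and a query returns the point in a chosen position. The list is \emph{$\eps$-far} if every translate of $A$ misses at least $\eps n$ of its entries. A \emph{tester with $q$ queries} is a randomized algorithm that knows $A$ and $\eps$ and, for every $n$, makes at most $q$ queries, possibly adaptively. With probability at least $2/3$ it must accept a list contained in a translate of $A$, and with probability at least $2/3$ it must reject an $\eps$-far list. Its error is \emph{one-sided} if it always accepts in the first case. Implied constants are absolute unless we say otherwise.

\subsection{Helly's Theorem and Helly Numbers}

\begin{theorem}[Helly]
A finite family of convex sets in $\R^t$ with empty intersection has a subfamily of at most $t+1$ sets with empty intersection.
\end{theorem}

Hence $1\le h(A,E)\le\dim E+1$. The value $1$ occurs only for $E=\{0\}$, since $A$ is bounded. The number $h(A,E)$ does not change if we replace $A$ by $-A$, or $E$ by a parallel flat.

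For the lower bounds we encode linear inequalities as points. For each normal $f$, fix a regular point $a_f$ maximizing $f$ over $A$, and a vector $v_f$ with $f(v_f)=1$. For $\tau>0$ and $b\in\R$ put $p_\tau(f,b)=a_f+\tau bv_f$.

\begin{obs}\label{obs:encode}
If $p_\tau(f,b)\in\tau x+A$, then $f(x)\ge b$. If $f(x)>b$, then $p_\tau(f,b)\in\tau x+A$ for all sufficiently small $\tau$.
\end{obs}

\begin{proof}
Let $u=bv_f-x$. The membership says that $a_f+\tau u\in A$, and this implies $f(u)\le0$. Conversely, if the ray from $a_f$ in direction $u$ misses the interior of $A$, then a hyperplane separates it from $A$. This hyperplane supports $A$ at $a_f$, so $f(u)\ge0$ by regularity. Thus for $f(u)<0$ the ray meets the interior, and an initial segment of it lies in $A$. \qed
\end{proof}

For $E=\R^d$ the next lemma is a theorem of Boltyanski (see \cite{BMS}). We use the standard fact that a convex body is the intersection of its supporting halfspaces at regular points \cite[Section~2.2]{Schneider}.

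\begin{lemma}\label{lem:circuit}
$h(A,E)$ is the largest size of a positive circuit on $E$ formed by normals of $A$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_k$ be such a circuit. The system $f_i(x)\ge1$ has no solution in $E$, and every proper subsystem has a strict solution in $E$. By Observation~\ref{obs:encode}, for small $\tau$ the sets $p_\tau(f_i,1)-A$ show that $h(A,E)\ge k$.

Conversely, take a minimal family of $h(A,E)$ translates with no common point in $E$. Replace each translate by its supporting halfspaces at regular points. By compactness, finitely many of these have no common point in $E$. (First take finitely many whose intersection misses a large sphere around one translate, and is therefore bounded.) Let $f_i(x)\le b_i$, $1\le i\le k$, be a minimal such subsystem. It uses every translate, so $k\ge h(A,E)$. Farkas' lemma gives $\lambda\ge0$ with $\sum\lambda_if_i|_E=0$ and $\sum\lambda_ib_i<0$. By minimality, every such $\lambda$ has full support. If the dependencies on $E$ formed a space of dimension at least two, there would be a nonzero dependency $\nu$ with $\sum\nu_ib_i=0$. Moving $\lambda$ along $\nu$ or $-\nu$ would then make a coordinate vanish. So the $f_i$ are a positive circuit on $E$. \qed
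\end{proof}

\section{Robust Helly from the Helly numbers of sections}\label{sec:upper}

Fix an $\eps$-far list $p_1,\dots,p_n$. The set $C_i=p_i-A$ consists of those $x$ for which $p_i\in x+A$. Call $T\subseteq[n]$ \emph{feasible in a flat $F$} if $F\cap\bigcap_{i\in T}C_i\ne\emptyset$, and \emph{feasible} if it is feasible in $\R^d$. Let $T_\lambda$ be the set of values of $N$ independent uniform draws from $[n]$, where $N$ is Poisson with mean $\lambda$. Define
\[
\Phi_F(\lambda)=-\ln\Pr[T_\lambda\text{ is feasible in }F],\qquad\Phi=\Phi_{\R^d}.
\]
These functions are nondecreasing, and $\Phi_F\ge\Phi$. Markov's inequality gives $\Pr[N\le2\lambda]\ge1/2$, so
\begin{equation}\label{eq:depoisson}
\Pr[m\text{ uniform draws form a feasible set}]\le2e^{-\Phi(\lambda)}\qquad\text{for }m\ge2\lambda.
\end{equation}

We start from a sample size at which $\Phi$ is at least $d$, and then shrink the sample. The first lemma limits how quickly $\Phi_F$ can fall when witnesses in $F$ are small. The second passes from $\Phi_F$ back to $\Phi$, at a cost proportional to the codimension of $F$. As $\Phi$ decreases we can afford less codimension, and we move to larger values of $h$.

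The first lemma is a Poisson form of the Moon--Moser inequality for hypergraphs, due to de Caen \cite{deCaen}.

\begin{lemma}\label{lem:scale}
If $F$ is a translate of $E$ and $h(A,E)\le h$, then $\Phi_F(\theta\lambda)\ge\theta^h\Phi_F(\lambda)$ for all $\lambda>0$ and $0<\theta\le1$.
\end{lemma}

\begin{proof}
Call a finite sequence $w$ over $[n]$ \emph{good} if its set of values is feasible in $F$. Put
\[
Z(u)=\sum_{w\text{ good}}\frac{u^{|w|}}{|w|!},\qquad\phi(u)=\Phi_F(nu)=nu-\ln Z(u).
\]
Let $\Ex$ denote the average over good sequences with weights proportional to $u^{|w|}/|w|!$. Let $a(w)$ count the $i$ for which $wi$ is good. Let $c(w)$ count the ordered pairs $(i,j)$ for which $wi$ and $wj$ are good but $wij$ is not. Then $Z'/Z=\Ex a$ and $Z''/Z=\Ex(a^2-c)$, whence
\[
\phi'=\Ex(n-a),\qquad\phi''=\Ex c-\operatorname{Var}(a)\le\Ex c.
\]

Suppose that $w'$ is good and $w'j$ is not. The values of $w'j$ include a set that is infeasible in $F$ and consists of $j$ and at most $h-1$ other elements. Deleting one entry of $w'$ can make $w'j$ good only if that entry is the sole occurrence of one of these other elements. So at most $h-1$ deletions do this. Counting the triples ($w'$, $j$, deleted position) in two ways gives
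\[
(k+1)\sum_{|w|=k}c(w)\le(h-1)\sum_{|w'|=k+1}(n-a(w')),
\]
where both sums are over good sequences. Multiplying by $u^{k+1}/(k+1)!$ and summing over $k$, we get $u\,\Ex c\le(h-1)\Ex(n-a)$. Therefore $(u\phi'-h\phi)'=u\phi''-(h-1)\phi'\le0$. Since $\phi(0)=0$, it follows that $u\phi'\le h\phi$. This says that $\phi(u)/u^h$ is nonincreasing. \qed
\end{proof}

The second lemma combines Helly's theorem in $\R^d/E$ with a sampling argument in the manner of Clarkson and Shor \cite{CS}.

\begin{lemma}\label{lem:fibre}
Let $E$ have codimension $t$, and let $h(A,E)\le h$. For $\lambda>0$ and $0<\eta<1$,
\[
\Phi(\lambda)\ge\inf_F\Phi_F((1-\eta)\lambda)-ht\ln(1/\eta),
\]
where $F$ ranges over the translates of $E$.
\end{lemma}

\begin{proof}
For $t=0$ this is monotonicity. Otherwise let $\pi:\R^d\to\R^t$ be a linear map with kernel $E$. For feasible $T$, the set $K(T)=\pi(\bigcap_{i\in T}C_i)$ is nonempty, closed and convex, with $K(\emptyset)=\R^t$. Let $y(T)$ be its unique point of least Euclidean norm. Since $h(A,E)\le h$,
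\[
K(T)=\bigcap\{K(I):I\subseteq T,\ |I|\le h\}.
\]
These sets $K(I)$ and the convex set $D=\{y:\|y\|<\|y(T)\|\}$ have empty intersection. By Helly's theorem, so do at most $t+1$ of them, and $D$ must be among these. Let $B$ be the union of the at most $t$ sets $I$ involved. Then $|B|\le ht$ and $K(B)\cap D=\emptyset$. Consequently $y(T')=y(T)$ whenever $B\subseteq T'\subseteq T$.

Now colour each of the draws defining $T_\lambda$ red with probability $\eta$ and blue otherwise, independently. The set $T'$ of red values and the set $T''$ of blue values are independent, and $T''$ is distributed as $T_{(1-\eta)\lambda}$. Consider the event that $T'$ is feasible and $T''$ is feasible in $\pi^{-1}(y(T'))$. By independence, its probability is at most $\sup_F\exp(-\Phi_F((1-\eta)\lambda))$. On the other hand, it occurs whenever $T_\lambda$ is feasible and its set $B$ lies in $T'$. So its probability is at least $\eta^{ht}e^{-\Phi(\lambda)}$. \qed
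\end{proof}

If $F$ is a point, then $\Phi_F(\lambda)\ge\eps\lambda$, because the list is $\eps$-far. Lemma~\ref{lem:fibre} with $E=\{0\}$, $h=1$ and $\eta=1/2$ thus gives
\begin{equation}\label{eq:start}
\Phi(\lambda)\ge\eps\lambda/2-d\ln2.
\end{equation}
This is the known $O((d+L)/\eps)$ bound, and it starts our induction.

\begin{lemma}\label{lem:iterate}
Let $L>0$ and $\Gamma=\prod_{h\ge1}(t_h+L)^{1/(h(h+1))}$. Then $\Phi(300\,\Gamma/\eps)\ge L$.
\end{lemma}

\begin{proof}
Put $G_h=\min_{1\le j\le h}j^3(t_j+L)$. This sequence is nonincreasing, is at least $L$, and is constant for $h\ge d+1$. Define $\lambda_1=4G_1/\eps$ and, for $h\ge2$,
\[
\theta_h=\Big(\big(1+\tfrac1h\big)\frac{G_h}{G_{h-1}}\Big)^{1/h},\qquad
\lambda_h=\big(1+\tfrac1{h^2}\big)\theta_h\lambda_{h-1}.
\]
We claim that $\Phi(\lambda_h)\ge G_h$ for all $h$. For $h=1$ this follows from (\ref{eq:start}), as $G_1=d+L$. Let $h\ge2$. If $\theta_h\ge1$, then $\lambda_h\ge\lambda_{h-1}$ and the claim follows by monotonicity. If $\theta_h<1$, then $G_h<G_{h-1}$, and so $G_h=h^3(t_h+L)$. Choose $E$ of codimension $t_h$ with $h(A,E)\le h$. By Lemma~\ref{lem:scale}, every translate $F$ of $E$ satisfies
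\[
\Phi_F(\theta_h\lambda_{h-1})\ge\theta_h^h\,\Phi(\lambda_{h-1})\ge\big(1+\tfrac1h\big)G_h.
\]
Apply Lemma~\ref{lem:fibre} with $\eta=1/(h^2+1)$. Since $\ln(h^2+1)\le h$, we obtain $\Phi(\lambda_h)\ge(1+\frac1h)G_h-h^2t_h\ge G_h$, as claimed.

Let $H=d+1$. Then $\Phi(\lambda_H)\ge L$, and
\[
\lambda_H\le\frac{4G_1}{\eps}\prod_{h=2}^He^{2/h^2}\Big(\frac{G_h}{G_{h-1}}\Big)^{1/h}
\le\frac{4e^{1.3}}{\eps}\prod_{h\ge1}G_h^{\frac1{h(h+1)}}.
\]
Finally $G_h\le h^3(t_h+L)$, and $\sum_{h\ge1}\frac{\ln h}{h(h+1)}=\sum_{h\ge2}\frac1h\ln\frac h{h-1}\le1$. Hence $\lambda_H\le4e^{4.3}\Gamma/\eps<300\,\Gamma/\eps$. \qed
\end{proof}

\begin{algorithm}[H]
\KwData{Query access to $S$, and $0<\eps,\delta\le1$.}
\KwResult{Acceptance, or points of $S$ that fit in no translate of $A$.}
draw $m$ independent uniform points from $S$, with $m$ as in Theorem~\ref{thm:main}\;
\eIf{some translate of $A$ contains the sample}{accept\;}{reject and return the sample\;}
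\caption{Testing containment in a translate of $A$}\label{alg}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
Algorithm~\ref{alg} always accepts a list contained in a translate of $A$. By Lemma~\ref{lem:iterate} and (\ref{eq:depoisson}), it accepts an $\eps$-far list with probability at most $2e^{-L}=\delta$. \qed
\end{proof}

Any upper bounds on the $t_h$ may be used to choose $m$. The only computation is one convex feasibility problem with $m$ constraints, whose size does not depend on $n$.

The tester of \cite{CPRS} checks $O(\eps^{-d-1})$ random tuples of $d+1$ points. The following fractional Helly theorem shows that $O(d^{h-1}\eps^{-h})$ random tuples of $h=h(A)$ points can be checked instead.

\begin{corollary}\label{cor:frac}
Let $h=h(A)$. With probability $\Omega(\eps^h/d^{h-1})$, a tuple of $h$ independent uniform points of an $\eps$-far list fits in no translate of $A$.
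\end{corollary}

\begin{proof}
By (\ref{eq:start}) we have $\Phi(4d/\eps)\ge d$, so $\Phi(4d^{1-1/h}/\eps)\ge1$ by Lemma~\ref{lem:scale}. Let $m=\lceil8d^{1-1/h}/\eps\rceil$. This is at least $h$, because $h\le d+1$. By (\ref{eq:depoisson}), $m$ draws are infeasible with probability at least $1/4$, and in that case some $h$ of them are infeasible. By the union bound, the probability in question is at least $h!/(4m^h)\ge h!\,\eps^h/(4\cdot9^hd^{h-1})$. Finally, $h!/9^h\ge e^{-9}$. \qed
\end{proof}

\section{Optimality of robust Helly for symmetric convex bodies}\label{sec:sharp}

We first reduce lower bounds to statements about linear inequalities.

\begin{lemma}\label{lem:reduce}
Let $f_1,\dots,f_M$ be normals of $A$, not necessarily distinct, with nonnegative weights summing to $1$. Let $b^{\rm yes}$ and $b^{\rm no}$ be finitely supported random vectors in $\R^M$. Suppose that:
\begin{enumerate}
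\item for every value of $b^{\rm yes}$, some $x$ satisfies $f_i(x)>b_i^{\rm yes}$ for all $i$;
\item for every value of $b^{\rm no}$ and every $x$, the indices with $f_i(x)<b_i^{\rm no}$ have total weight at least $2\eps$;
\item if $i_1,\dots,i_q$ are drawn independently according to the weights, then the laws of $(i_1,b_{i_1},\dots,i_q,b_{i_q})$ for $b=b^{\rm yes}$ and $b=b^{\rm no}$ are within total variation distance $1/4$.
\end{enumerate}
Then there is no tester with $q$ queries.
\end{lemma}

\begin{proof}
Draw $b$, and fill each of $n$ positions with $p_\tau(f_i,b_i)$ for a fresh random index $i$. By Observation~\ref{obs:encode} and finiteness, for one small $\tau$ every yes-list lies in a translate of $A$. With probability $1-o(1)$ as $n\to\infty$, every index occurs with frequency at least half its weight, and then the no-list is $\eps$-far. A query to a new position reveals a fresh index and its threshold, however the position was chosen. So the acceptance probabilities in the two cases differ by at most $1/4$, whereas a tester requires $1/3-o(1)$. \qed
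\end{proof}

Repeated points are not essential here. They can be avoided by adding to the threshold in each position a tiny generic positive number, fixed in advance for that position.

Call a system of $M$ linear equations \emph{$(\rho,p)$-hard} if every point violates at least $\rho M$ of them, while keeping each equation independently with probability $p$ gives an inconsistent system with probability at most $1/10$. The random shift in the next proof follows the lock-and-key construction of \cite{CFHPS}.

\begin{lemma}\label{lem:equations}
Let $A$ be symmetric, and let $f_i(x)=c_i$, $1\le i\le M$, be a $(\rho,p)$-hard system whose forms are normals of $A$. For $\eps\le\rho/4$, every tester makes more than $\rho Mp/(8\eps)$ queries.
\end{lemma}

\begin{proof}
Choose $\beta>0$ so that every inconsistent subsystem remains inconsistent when relaxed to $|f_i(x)-c_i|\le\beta$. Fix a solution $x_I$ of each consistent subsystem $I$. Let $X=\sum_Iu_Ix_I$, where the $u_I$ are independent and uniform in $\{1,\dots,100\}$. For each $I$, the laws of $X$ and $X+x_I$ are within distance $1/100$.

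Use the inequalities $|f_i(x)-f_i(X)|\le\beta$ in the yes case, and $|f_i(x)-f_i(X)-c_i|\le\beta$ in the no case. Each of these $2M$ linear inequalities gets weight $2\eps/(\rho M)$. The remaining weight goes to a fixed inequality with form $f_1$ that all values of $X$ satisfy strictly. Conditions 1 and 2 of Lemma~\ref{lem:reduce} hold.

Let $q\le\rho Mp/(8\eps)$, and let $I$ be the set of equations touched by $q$ draws. A Poisson number of draws with mean $2q$ touches the equations independently, each with probability at most $p$. By Chebyshev's inequality this number is at least $q$ with probability at least $1/2$. So $I$ is inconsistent with probability at most $1/5$. If $I$ is consistent, the observed no-thresholds equal the yes-thresholds with $X$ replaced by $X+x_I$. The distance in Condition 3 is thus at most $1/5+1/100$. \qed
\end{proof}

Our basic system $V_s$, in variables $y_0,\dots,y_{s-1}$, is
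\[
y_0+y_1j+\dots+y_{s-1}j^{s-1}=j^s\qquad(j=1,\dots,2s+1).
\]
Any $s$ of these equations are consistent, and no $s+1$ are. The system $V_0$ is the single equation $0=1$. By Markov's inequality, $V_s$ is $(1/2,1/20)$-hard.

\begin{corollary}\label{cor:product}
Let $A$ be a product of $r$ Euclidean unit balls of dimension $s$, let $d=rs$, and let $\eps\le1/8$. The optimal number of queries is $\Theta(d^{s/(s+1)}/\eps)$.
\end{corollary}

\begin{proof}
Helly's theorem in each factor gives $h(A)\le s+1$, and the upper bound follows from (\ref{eq:two}). Every nonzero form on one factor is a normal. Put a copy of $V_s$ in each factor. If equations are kept with probability $p$, some copy keeps at least $s+1$ of them with probability at most $r(4p)^{s+1}$. So Lemma~\ref{lem:equations} applies with $\rho=1/2$, $M\ge2d$ and $p=\frac14(10r)^{-1/(s+1)}$. \qed
\end{proof}

To make several of the $t_h$ matter at once, we hide equations using Shamir's secret sharing \cite{Shamir}. Let $\Sigma$ be a system in variables $y$, and let $a\ge2$ and $b\ge1$ be integers. The \emph{$(a,b)$-lift} of $\Sigma$ replaces each equation $g(y)=c$ by $b$ \emph{gadgets}. A gadget has its own new variables $z_1,\dots,z_{a-1}$, and its equations are
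\[
g(y)+z_1j+\dots+z_{a-1}j^{a-1}=c\qquad(j=1,\dots,2a).
\]

\begin{lemma}\label{lem:lift}
If $\Sigma$ is $(\rho,p)$-hard, then its lift is $(\rho/2,\frac14(p/b)^{1/a})$-hard. Moreover, circuits of the lifted forms on $\{(y,z):y\in E\}$ have size at most $a$ if $E=\{0\}$. They have size at most $ah$ if $h\ge2$ and the circuits of the forms of $\Sigma$ on $E$ have size at most $h$.
\end{lemma}

\begin{proof}
If $g(y)\ne c$, then at most $a-1$ equations of a gadget hold. This gives the fraction $\rho/2$. If $g(y)=c$, then all of them hold at $z=0$. For arbitrary $y$, any $a-1$ of them can be satisfied by choosing $z$. Keep each lifted equation with probability $p'=\frac14(p/b)^{1/a}$, and call an equation of $\Sigma$ \emph{exposed} if one of its gadgets keeps at least $a$ equations. These events are independent, and each has probability at most $b(4p')^a=p$. If the exposed equations are consistent, then so are the kept ones. This proves hardness.

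The restricted forms of a gadget have rank at most $a$, and rank $a-1$ if $E=\{0\}$. This settles circuits that lie in one gadget. Consider a circuit that meets several gadgets, together with its dependency. Its part in each of them is independent, so that part has at most $a$ members, and its terms have a nonzero sum. The new variables cancel within each gadget, so this sum is a multiple of $g|_E$. In particular $E\ne\{0\}$. By minimality the sums themselves form a circuit, so there are at most $\max(2,h)=h$ of them. \qed
\end{proof}

\begin{theorem}\label{thm:chain}
Let $\ell\ge1$, and let $1=h_0<h_1<\dots<h_\ell$ be such that each $a_i=h_i/h_{i-1}$ is an integer. Let $d=s_0,s_1,\dots,s_\ell$ be nonnegative integers with $s_{i-1}\ge4a_i(s_i+1)$. Put
\[
P=\prod_{i=0}^\ell(s_i+1)^{1/h_i-1/h_{i+1}},\qquad\text{where }1/h_{\ell+1}=0.
\]
Every convex body in $\R^d$ with $t_{h_i}\le s_i$ for all $i$ has a tester with $O(P/\eps)$ queries. For some symmetric polytope with this property, every tester makes $\Omega(2^{-\ell}P/\eps)$ queries whenever $\eps\le2^{-\ell-3}$.
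\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound we construct systems $\Sigma_i$ of $M_i$ equations on $\R^{s_i}$, with $(s_i+1)/2\le M_i\le2(s_i+1)$. Start with $\Sigma_\ell=V_{s_\ell}$. Let $\Sigma_{i-1}$ be the $(a_i,b_i)$-lift of $\Sigma_i$, where
\[
b_i=\Big\lfloor\frac{s_{i-1}}{2a_iM_i}\Big\rfloor,\qquad\text{so that}\qquad1\le b_i\le\frac{s_{i-1}+1}{s_i+1}.
\]
Then $s_{i-1}/2<M_{i-1}\le s_{i-1}$. The lift has at most $s_i+s_{i-1}/2\le s_{i-1}$ variables, and we add unused ones to reach $s_{i-1}$.

By Lemma~\ref{lem:lift}, $\Sigma_i$ is $(2^{i-\ell-1},p_i)$-hard, where $p_\ell=1/20$ and
\[
p_{i-1}^{1/h_{i-1}}=4^{-1/h_{i-1}}(p_i/b_i)^{1/h_i}.
\]
Since $\sum_i1/h_i\le2$, we get $p_0=\Omega(\prod_ib_i^{-1/h_i})$, and hence $M_0p_0=\Omega(P)$.

Let $\mathcal F$ consist of the forms of $\Sigma_0$ and the coordinate forms of all unused variables. The forms of $V_{s_\ell}$ have full rank, and the forms of a gadget span its $g$ and its new coordinates. So $\mathcal F$ has rank $d$, and
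\[
A=\{x:|f(x)|\le\|f\|_2\text{ for all }f\in\mathcal F\}
\]
is a symmetric polytope. Every defining hyperplane touches the unit ball, which lies in $A$. Hence the normals of $A$ are exactly the nonzero multiples of members of $\mathcal F$, and Lemma~\ref{lem:equations} gives the lower bound.

For $i\ge1$, let $E_i$ be the subspace on which the $s_i$ variables of $\Sigma_i$ vanish. Applying Lemma~\ref{lem:lift} $i$ times, we see that circuits on $E_i$ have size at most $a_i\cdots a_1=h_i$. The unused coordinates create no larger circuits. By Lemma~\ref{lem:circuit}, $t_{h_i}(A)\le s_i$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
If $d\ge4h(t+1)$, apply Theorem~\ref{thm:chain} with $\ell=1$. If $d<8$, take the cube and use Corollary~\ref{cor:product}. In the remaining case, put $h'=\min(h,\lfloor d/4\rfloor)$ and $t'=\lfloor d/(4h')\rfloor-1$. Then $2\le h'\le h$ and $0\le t'\le t$. Theorem~\ref{thm:chain} gives a body with $t_h\le t_{h'}\le t'\le t$. Its lower bound is $\Omega(d/\eps)$, because $((t'+1)/d)^{1/h'}\ge(8h')^{-1/h'}\ge1/4$. \qed
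\end{proof}

\section{Limits of robust Helly for every convex body}\label{sec:every}

Now let $A$ be arbitrary. We show that a large value of $t_h$ forces the normals to contain blocks that behave like the normals of a product of simplices.

\begin{lemma}\label{lem:blocks}
Suppose that $t_h>0$, and let $B>0$. There are normals $f_{j,i}$, for $1\le j\le J$ and $1\le i\le k_j$, such that all $k_j>h$, $t_h\le\sum_jk_j\le2d$, and the following hold.
\begin{enumerate}
\item[(a)] If $f_{j,i}(x)\ge-B$ for all $j,i$, then $\sum_if_{j,i}(x)<1/2$ for every $j$.
\item[(b)] If $b_{j,i}\ge-B$ for all $j,i$ and $\sum_ib_{j,i}=-1/2$ for every $j$, then some $x$ satisfies $f_{j,i}(x)>b_{j,i}$ for all $j,i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_0=\R^d$. As long as $h(A,E_{j-1})>h$, use Lemma~\ref{lem:circuit} to choose a positive circuit $f_{j,1},\dots,f_{j,k_j}$ on $E_{j-1}$ with $k_j>h$. Scale its members by positive numbers so that $\sigma_j=\sum_if_{j,i}$ vanishes on $E_{j-1}$. Let $E_j$ be their common kernel in $E_{j-1}$. The process stops at a subspace of codimension $\sum_j(k_j-1)$, and this number lies between $t_h$ and $d$.

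Let $Q_j$ be the set on which all forms of the first $j$ blocks are at least $-B$. We rescale the blocks in order so that $|\sigma_j|<1/2$ on $Q_{j-1}$. This holds for $\sigma_1=0$. Once it holds for the blocks before $j$, the forms of those blocks are bounded on $Q_{j-1}$. The form $\sigma_j$ is a linear combination of them, since it vanishes on their common kernel. So it too is bounded on $Q_{j-1}$, and it suffices to multiply block $j$ by a small positive number. This proves (a).

For (b), suppose that $x$ satisfies the inequalities of the blocks before $j$. Then $\sigma_j(x)>-1/2=\sum_ib_{j,i}$. Block $j$ maps $E_{j-1}$ onto the space of vectors in $\R^{k_j}$ with sum zero. By adding a vector of $E_{j-1}$ to $x$, we can therefore satisfy block $j$ without changing the earlier values. \qed
\end{proof}

Small blocks will again be handled by a random shift. Large blocks lead to a question about support size, as in \cite{RRSS,BFH}. For these we use the even and odd matrices of Naor and Shamir \cite{NS}.

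\begin{proof}[of Theorem~\ref{thm:every}]
Assume that $t_h>0$. Let $U=20d$, and apply Lemma~\ref{lem:blocks} with $B=U+1$. Each form receives a \emph{guard} inequality $f_{j,i}(x)\ge\gamma_j$, where $\gamma_j\ge-B$ is the same in the yes and no cases. The other inequalities are divided into \emph{groups}, whose thresholds are chosen independently.

\smallskip
\emph{A block with $k_j<2^h$} has $\gamma_j=-B$ and one group. Choose $u_1,\dots,u_{k_j-1}$ independently and uniformly in $\{1,\dots,U\}$, and let $u_0=0$. Put $u_{k_j}=-1/2$ in the yes case and $u_{k_j}=1/2$ in the no case. The group consists of the inequalities $f_{j,i}(x)\ge u_i-u_{i-1}$.

The thresholds sum to $-1/2$ in the yes case and to $1/2$ in the no case. In the latter, by (a), a point that satisfies all guards violates an inequality of the group. If at most $h$ thresholds are observed, some index $i$ is unobserved. Adding $1$ to $u_i,\dots,u_{k_j}$ preserves the observed thresholds and changes $u_{k_j}$ from $-1/2$ to $1/2$. So their laws in the two cases are within distance $k_j/U$.

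\smallskip
\emph{A block with $k_j\ge2^h$} has $r_j=\lfloor k_j/2^h\rfloor$ groups, which use disjoint sets of $2^h$ forms. Define $\gamma_j$ by
\[
k_j\gamma_j+r_j(2^h-1)=-1/2,
\]
and note that $\gamma_j\ge-1$. For each group take a matrix $\xi$ with one row per form. Its rows are, in random order, all vectors in $\{0,1\}^{h+1}$ of even weight in the yes case, and all those of odd weight in the no case. The group consists of the inequalities $f_{j,i}(x)\ge\gamma_j+\xi_{i,s}$, one for each entry.

In the yes case each matrix has exactly one zero row. So the largest thresholds of the $k_j$ forms sum to $-1/2$. In the no case no row is zero. A point that satisfies the guards and violates fewer than $r_j$ other inequalities of the block would have
\[
\sum_if_{j,i}(x)\ge k_j\gamma_j+r_j2^h-(r_j-1)=1/2,
\]
contrary to (a). If at most $h$ entries of a matrix are observed, some column is unobserved. Complementing that column exchanges the two cases, so the observed entries have the same law in both.

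\smallskip
Let $R\ge t_h/2^{h+1}$ be the total number of groups. Each has at most $(h+1)2^h\le4^h$ inequalities. Give each of these weight $2\eps/R$, and divide the remaining weight equally among the at most $2d$ guards. By the assumption on $\eps$, each guard gets at least $2\eps$. Condition 1 of Lemma~\ref{lem:reduce} follows from (b). Condition 2 holds because, in the no case, every point violates a guard or at least $R$ other inequalities.

Let $q\le R^{h/(h+1)}/(10\cdot2^{h+1}\eps)$. The probability that some group receives more than $h$ of the $q$ draws is at most
\[
R\binom q{h+1}\Big(\frac{(h+1)2^{h+1}\eps}R\Big)^{h+1}
\le R\Big(\frac{e\,q\,2^{h+1}\eps}R\Big)^{h+1}\le\Big(\frac e{10}\Big)^{h+1}<\frac1{10}.
\]
Given any other outcome of the draws, the laws of the observed thresholds are within distance $\sum_jk_j/U\le1/10$. So Condition 3 holds. The theorem follows, since $R^{h/(h+1)}\ge t_h^{h/(h+1)}/2^{h+1}$. \qed
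\end{proof}

\section{Application in Classifying Convex Bodies}\label{sec:app}

We can now say exactly when $O(d/\eps)$ can be improved by a power of the dimension.

\begin{theorem}
For a sequence of convex bodies $A_d\subset\R^d$, the following are equivalent. The implied constants may depend on the sequence.
\begin{enumerate}
\item For some $c>0$ and all $d,\eps$, there is a tester for $A_d$ with $O(d^{1-c}/\eps)$ queries.
\item The same holds for a tester with one-sided error that only takes uniform samples.
\item For some fixed $h$ and some $c'>0$, we have $t_h(A_d)=O(d^{1-c'})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $c,c'<1$. By (\ref{eq:two}), statement 3 implies statement 2 with $c=c'/h$. Statement 2 implies statement 1. Given statement 1, fix $h\ge1/c$ and apply Theorem~\ref{thm:every} with sufficiently small $\eps$. It gives $t_h(A_d)=O(d^{(1-c)(1+1/h)})=O(d^{1-c^2})$. \qed
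\end{proof}

Call $A$ \emph{irreducible} if the group of orthogonal maps preserving $A$ has no invariant subspace other than $\{0\}$ and $\R^d$. For such bodies, the Helly number alone determines the exponent of $d$.

\begin{theorem}
There is an absolute constant $c>0$ with the following property. Let $A\subset\R^d$ be irreducible, let $k=h(A)$, and let $\eps\le c/d$. Then the optimal number $q$ of queries satisfies
\[
2^{-O(\min\{k,\sqrt{\log2d}\})}\cdot\frac{d^{1-1/k}}{\eps}\ \le\ q\ \le\ O\Big(\frac{d^{1-1/k}}{\eps}\Big).
\]
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:two}). For the lower bound we show that
\begin{equation}\label{eq:irr}
t_h\ge d\,(1/h-1/k)\qquad\text{for }h<k.
\end{equation}
Identify forms with vectors, and write $P_W$ for the orthogonal projection onto $W$. By Lemma~\ref{lem:circuit} there is a positive circuit of normals $f_1,\dots,f_k$ on $\R^d$. Let $W$ be its span. The Haar average of $P_{gW}$ over the symmetries $g$ is self-adjoint, and its eigenspaces are invariant. It therefore equals $(k-1)/d$ times the identity.

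Let $E$ have codimension $t_h$ and $h(A,E)\le h$. By averaging, some $g$ satisfies
\[
\dim(gW\cap E^\perp)\le\operatorname{tr}(P_{gW}P_{E^\perp})\le kt_h/d.
\]
The dependencies on $E$ among the normals $gf_1,\dots,gf_k$ thus form a space of dimension at most $1+kt_h/d$. This space contains a vector with all coordinates positive. By Carath\'eodory's theorem, that vector is a sum of at most $1+kt_h/d$ extreme vectors of the cone of nonnegative dependencies. Each of these is supported on a positive circuit, which has at most $h$ members. Hence $k\le h(1+kt_h/d)$, and this is (\ref{eq:irr}).

In particular $t_h\ge d/(h(h+1))$ for $h<k$. Take $h=\min\{k-1,\lceil\sqrt{\log_22d}\,\rceil\}$, so that $4^h=O(d)$. Theorem~\ref{thm:every} gives $q\ge2^{-O(h)}d^{1-1/(h+1)}/\eps$. If $h=k-1$, this is the claim. Otherwise the claim follows from $d^{1/(h+1)}\le2^h$. \qed
\end{proof}

\section{Conclusion and Open Problems}

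We replaced the dimension in the sample size for testing one cluster by a geometric mean of the numbers $t_h(A)$. The new bound is never worse than $O(d/\eps)$, and it saves a power of $d$ whenever any tester can. It is optimal given any one of the constraints $t_h\le t$, and it is optimal up to $d^{o(1)}$ for each irreducible body when $\eps$ is small.

Two questions remain open. For a general body, Theorems~\ref{thm:main} and~\ref{thm:every} may give different exponents, and we do not know a geometric formula for the exact one. Also, Theorem~\ref{thm:every} assumes that $\eps$ is at most about $1/d$. We do not know whether a similar bound holds for every body when $\eps$ depends only on $h$.

\end{document}
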